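\documentclass[oneside,reqno]{amsart}

\usepackage{amsmath,amssymb,dsfont}
\usepackage[round]{natbib}
\usepackage[margin=3cm]{geometry}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\XX}{\mathcal{X}}
\newcommand{\1}{\mathds{1}}
\newcommand{\B}{\boldsymbol{\beta}}
\newcommand{\M}{\mathbf{M}}
\newcommand{\E}{\operatorname{E}}
\newcommand{\Prob}{\operatorname{P}}
\newcommand*\diff{\mathop{}\!\mathrm{d}}
\DeclareMathOperator{\eff}{eff}

\numberwithin{equation}{section}

\begin{document}

\title[Optimal Subsampling in Poisson Regression]
{Optimal Subsampling for Poisson Regression in one Covariate:
An Elementary Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

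\begin{abstract}
An optimal subsampling design tells us which units of a large data set are
worth observing. For Poisson regression with log link in one covariate, Reuter
and Schwabe characterized the locally $D$-optimal design by one or two
intervals and by conditions on its sensitivity function. We give a short,
self-contained proof which needs neither an equivalence theorem nor the
concavity of the criterion. Necessity and sufficiency come from two
substitutions in the expansion of a $2\times2$ determinant, and the intervals
are read off from a first derivative. Uniqueness and efficiency bounds follow
from the same lines. The proof also covers a boundary case in which, as an
example shows, the original statement has to be amended.
\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

When covariates are recorded for very many units but responses can be obtained
for only a fraction of them, the units should be chosen to carry as much
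information as possible; see \citet{wang2019} for linear regression. If the
covariate distribution is known, this is a design problem for measures with a
bounded density, a subject that goes back to \citet{wynn1977} and
\citet{fedorov1989}. Its main tool is an equivalence theorem, according to which
an optimal design keeps the units whose sensitivity exceeds a threshold.
\citet{sahm2001} give a general version, and \citet{yang2026} adapt it to finite
data sets. \citet{pronzato2006} expresses optimality as a fixed point property
of thresholding, see also \citet[Section~2.2]{pronzato2021}. All these
treatments rest on the concavity of the criterion and on its directional
derivatives.

Following their work on polynomial regression \citep{reuter2023},
\citet[Theorem~3.1]{reuter2024} characterized the locally $D$-optimal
subsampling designs for Poisson regression. Their proof, the only one we know
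of, has three parts. The equivalence theorem of \citet{sahm2001} is quoted and
applied to $\log\det$. The zeros of an auxiliary function are counted by means
of its third derivative and repeated use of the mean value theorem. Finally, the
intervals are found from the parity of the number of sign changes.

The present note shows that one can do with much less. With two parameters, the
determinant of the information matrix is a quadratic form in the design. We
expand it for a linear combination of two designs. A convex combination then
gives necessity. A difference, scaled so that one diagonal entry vanishes, gives
sufficiency and uniqueness. This takes the place of the convex optimization
theory. The count of zeros and the parity argument are replaced by the
observation that the sensitivity function has at most three monotone pieces. No
result from design theory is used.

Two of the ingredients are borrowed. To compare a design with the one obtained
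by thresholding its sensitivity function is the idea of \citet{pronzato2006},
and the inequality behind it is that of \citet{neyman1933}. To evaluate a
quadratic form at a point where it is visibly nonpositive is the classical way
of proving the reverse Cauchy--Schwarz inequality of \citet{aczel1956}.

Section~\ref{sec:model} fixes the model. Section~\ref{sec:design} contains the
characterization, together with an example showing that the strict inequalities
in the original formulation can fail. Efficiency bounds are recorded in
Section~\ref{sec:efficiency}, and Section~\ref{sec:discussion} comments on the
scope of the method. The appendix gives the proofs.

\section{Model Specification}\label{sec:model}

Each unit $i=1,\dots,n$ has a real covariate $X_i$ and a count response $Y_i$.
The parameter is $\B=(\beta_0,\beta_1)^\top$, and the assumptions are those of
\citet{reuter2024}.
\begin{itemize}
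\item[(A1)] Given $X_i$, the distribution of $Y_i$ is Poisson with mean
$\exp(\beta_0+\beta_1X_i)$.
\item[(A2)] The distribution of $X_i$ has a density $f_X$, and
$\E(X_i^2\exp(\beta_1X_i))$ is finite.
\end{itemize}
We write $F_X$ for the distribution function of $X_i$. Densities that agree
almost everywhere are identified.

\section{Subsampling Design}\label{sec:design}

Fix a proportion $0<\alpha<1$. A \emph{(subsampling) design} is a measure $\xi$
on $\R$ of mass $\alpha$ with a density $0\le f_\xi\le f_X$. Suppressing the
dependence on $\beta_1$, we put
\[
m_k(\xi)=\int x^k\exp(\beta_1x)f_\xi(x)\diff x,\quad k=0,1,2,
\qquad
d(\xi)=m_0(\xi)m_2(\xi)-m_1(\xi)^2 .
\]
These numbers are finite by (A2). The same formulas define $m_k$ and $d$ for any
real linear combination of designs. The information matrix of $\xi$ is
\[
\M(\xi,\B)=\exp(\beta_0)
\begin{pmatrix} m_0(\xi)&m_1(\xi)\\ m_1(\xi)&m_2(\xi)\end{pmatrix},
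\]
and a design is \emph{locally $D$-optimal} at $\B$ if it maximizes
$\det\M(\xi,\B)$, that is, if it maximizes $d(\xi)$. The \emph{sensitivity
function} of $\xi$ is
\[
\psi(x,\xi)=\frac{\exp(\beta_1x)}{d(\xi)}
\bigl(m_0(\xi)x^2-2m_1(\xi)x+m_2(\xi)\bigr).
\]
The quadratic in parentheses equals $\int(x-y)^2\exp(\beta_1y)f_\xi(y)\diff y$
and so is positive for all $x$. Its discriminant $-4d(\xi)$ is therefore
negative. Hence $d(\xi)>0$ and $\psi(x,\xi)>0$ for every design.

\begin{theorem}\label{theo:support}
Suppose \emph{(A1)}, \emph{(A2)} and $\beta_1<0$. For a design $\xi^*$ to be
locally $D$-optimal at $\B$, it is necessary and sufficient that
$f_{\xi^*}=f_X\1_{\XX^*}$ with a set $\XX^*$ of one of the following two types.
\begin{itemize}
\item[(i)] $\XX^*=(-\infty,a_1]\cup[a_2,a_3]$, where $a_1<a_2<a_3$,
$F_X(a_1)+F_X(a_3)-F_X(a_2)=\alpha$, and
\[
\psi(a_1,\xi^*)=\psi(a_2,\xi^*)=\psi(a_3,\xi^*).
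\]
\item[(ii)] $\XX^*=(-\infty,q]$, where $F_X(q)=\alpha$, and
\[
\psi(x,\xi^*)\ge\psi(q,\xi^*)\ \text{ for }x<q,
\qquad
\psi(x,\xi^*)\le\psi(q,\xi^*)\ \text{ for }x>q.
\]
\end{itemize}
The inequalities in \emph{(ii)} are then strict, except possibly at a single
point, which is a local extremum of $\psi(\cdot,\xi^*)$. No two different
designs are locally $D$-optimal at $\B$.
\end{theorem}

\begin{remark}\label{rem:original}
This is Theorem~3.1 of \citet{reuter2024}, with the uniqueness noted in their
Remark~3.2. They write (ii) with the $\alpha$-quantile $q_\alpha$ for $q$ and
with strict inequalities throughout. Their sufficiency statement is thus
contained in ours. Their necessity statement differs from ours only in that it
omits the exceptional point and does not address a quantile that fails to be
unique. Example~\ref{ex:touch} shows that both provisions are needed.
\end{remark}

\begin{remark}
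Replacing $X_i$ by $-X_i$ and $\beta_1$ by $-\beta_1$ changes the sign of $m_1$,
preserves $m_0$, $m_2$ and $d$, and reflects $\psi$. The mirror image of
Theorem~\ref{theo:support} therefore holds for $\beta_1>0$.
\end{remark}

\begin{example}[touching the threshold]\label{ex:touch}
Let $\beta_1=-1$ and $g(x)=e^{-x}(x^2+\frac34)$. As
$g'(x)=-e^{-x}(x-\frac12)(x-\frac32)$, there is exactly one $r>\frac32$ with
$g(r)=g(\frac12)$. We have $g\ge g(r)$ to the left of $r$ and $g<g(r)$ to the
right. Let $p$ be a probability density on $[-r,r]$ with mean $0$ and variance
$\frac34$ which is positive near $\frac12$, and put
\[
f_{\xi^*}(x)=c\,e^{x}p(x),\qquad f_X=f_{\xi^*}+(1-\alpha)\1_{(r,r+1]},
\]
where $c$ is chosen to give $\xi^*$ mass $\alpha$. Then
$(m_0,m_1,m_2)=(c,0,\frac34c)$ for $\xi^*$, so $\psi(\cdot,\xi^*)$ is a positive
multiple of $g$. Thus (ii) holds with $q=r$, and $\xi^*$ is optimal. It is not
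of type~(i): three points with a common value of $g$ satisfy $a_1<\frac12<a_2$,
and $\xi^*$ has positive mass on such an interval $(a_1,a_2)$.

First take $p(x)$ proportional to $(r^2-x^2)^\gamma$ with
$\gamma=\frac23r^2-\frac32>0$. Its variance is $r^2/(2\gamma+3)=\frac34$. Here
$r$ is the only $\alpha$-quantile, and $\psi(\frac12,\xi^*)=\psi(r,\xi^*)$. So
the theorem would be false with strict inequalities in (ii).

Next take $p$ uniform on $[-\frac32,\frac32]$. Now every point of $[\frac32,r]$
is an $\alpha$-quantile, but only $q=r$ satisfies
$\psi(\frac12,\xi^*)\ge\psi(q,\xi^*)$. So $q$ cannot always be taken to be the
smallest $\alpha$-quantile.
\end{example}

\section{Efficiency}\label{sec:efficiency}

The $D$-efficiency of a design $\xi$ is
$\eff(\xi)=(d(\xi)/\sup_\eta d(\eta))^{1/2}$, where $\eta$ ranges over all
designs. The two substitutions that prove Theorem~\ref{theo:support} bound it
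from both sides, without knowledge of the optimal design. Choose $s$ with
$\Prob(\psi(X_i,\xi)\ge s)=\alpha$ and let
\[
\tau=\int_{\{x:\,\psi(x,\xi)\ge s\}}\psi(x,\xi)f_X(x)\diff x .
\]

\begin{corollary}\label{cor:eff}
Under the assumptions of Theorem~\ref{theo:support}, every design $\xi$ has
$\tau\ge2$ and
\[
\frac{2}{\tau}\le\eff(\xi)\le\frac{2\sqrt{\tau-1}}{\tau}.
\]
\end{corollary}

For designs without a bound on the density, estimates of this kind in terms of
the maximal sensitivity are classical \citep{atwood1969,wynn1970}.

\section{Concluding Remarks}\label{sec:discussion}

The exponential form of the intensity enters the proof only through the shape of
the sensitivity function in Step~1 below. Steps~2 and~3 remain valid for any
positive intensity in place of $\exp(\beta_1x)$, provided that the moments are
finite and $\psi(X_i,\xi)$ has no atoms. They do rely on the determinant being
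quadratic. For more parameters or other criteria, the general equivalence
theorem remains the natural tool.

\appendix
\section{Proofs}

\begin{proof}[Proof of Theorem~\ref{theo:support}]
Fix a design $\xi$ and write $\psi=\psi(\cdot,\xi)$. We show that being of type
(i) or (ii) and being optimal are both equivalent to
\begin{equation}\label{eq:level}
f_\xi=f_X\1_{\{\psi\ge s\}}\quad\text{for some }s>0 .
\end{equation}

\emph{Step 1: the intervals.}
The function $\psi$ tends to $\infty$ as $x\to-\infty$ and to $0$ as
$x\to\infty$. Its derivative is $\exp(\beta_1x)$ times a quadratic with negative
leading coefficient. Hence there are $u\le v$ such that $\psi$ strictly
decreases on $(-\infty,u]$, strictly increases on $[u,v]$, and strictly
decreases on $[v,\infty)$, with $u=v$ if $\psi$ is monotone. This leaves two
cases for a level $s>0$.
\begin{itemize}
\item[(a)] If $\psi(u)<s<\psi(v)$, the level is attained at exactly three points
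$a_1<a_2<a_3$, and $\{\psi\ge s\}=(-\infty,a_1]\cup[a_2,a_3]$.
\item[(b)] Otherwise it is attained at most twice. Solve $\psi(q)=s$ with
$q\ge v$ if $s\le\psi(u)$, and with $q\le u$ if $s\ge\psi(v)$. Then $\psi\ge s$
to the left of $q$ and $\psi\le s$ to the right.
\end{itemize}
Since finite sets are negligible, \eqref{eq:level} gives (i) in case~(a) and
(ii) in case~(b); the equations for $F_X$ just say that $\xi$ has mass $\alpha$.
Conversely, (i) gives \eqref{eq:level} with $s=\psi(a_1)$, because a level
attained three times belongs to case~(a), and (ii) gives \eqref{eq:level} with
$s=\psi(q)$. A point $x\ne q$ with equality in (ii) is a local extremum of
$\psi$. So it is $u$ or $v$, where $\psi(u)<\psi(v)$, and there is at most one
such point.

\emph{Step 2: a comparison.}
For a design $\eta$ let
\[
T(\eta)=\int\psi f_\eta\diff x
=\frac{m_0(\xi)m_2(\eta)-2m_1(\xi)m_1(\eta)+m_2(\xi)m_0(\eta)}{d(\xi)},
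\qquad\text{so that } T(\xi)=2 .
\]
By Step~1 the positive random variable $\psi(X_i)$ has no atoms, so
$\Prob(\psi(X_i)\ge s)=\alpha$ for some $s>0$. For any such $s$, let $\xi_s$ be
the design with density $f_X\1_{\{\psi\ge s\}}$. As all designs have the same
mass,
\begin{equation}\label{eq:compare}
T(\xi_s)-T(\eta)=\int(\psi-s)(f_{\xi_s}-f_\eta)\diff x>0
\qquad\text{for every design }\eta\ne\xi_s .
\end{equation}
Indeed, the integrand equals $|\psi-s|\,|f_{\xi_s}-f_\eta|$ because
$0\le f_\eta\le f_X$, and $\psi=s$ at no more than three points.

\emph{Step 3: one identity, used twice.}
Multiplying out $d=m_0m_2-m_1^2$ gives, for every design $\eta$ and all real
$a,b$,
\begin{equation}\label{eq:identity}
d(a\xi+b\eta)=\bigl(a^2+ab\,T(\eta)\bigr)\,d(\xi)+b^2d(\eta).
\end{equation}

Suppose that \eqref{eq:level} fails. Then $\xi\ne\xi_s$, so $\tau=T(\xi_s)>2$ by
\eqref{eq:compare}. For $0\le t\le1$ the mixture $(1-t)\xi+t\xi_s$ is a design,
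and \eqref{eq:identity} yields
\begin{equation}\label{eq:up}
d\bigl((1-t)\xi+t\xi_s\bigr)\ge\bigl(1+t(\tau-2)-t^2(\tau-1)\bigr)\,d(\xi).
\end{equation}
This exceeds $d(\xi)$ for small $t>0$, so $\xi$ is not optimal.

For the converse, take any design $\eta$ and put $t=m_0(\eta)/m_0(\xi)>0$. Then
$m_0(\eta-t\xi)=0$, whence $d(\eta-t\xi)=-m_1(\eta-t\xi)^2\le0$. By
\eqref{eq:identity} with $a=-t$ and $b=1$, this says
\begin{equation}\label{eq:down}
d(\eta)\le t\,\bigl(T(\eta)-t\bigr)\,d(\xi).
\end{equation}
If \eqref{eq:level} holds, then $\xi=\xi_s$ for the level $s$ given there, and
\eqref{eq:compare} shows that $T(\eta)<2$ for every $\eta\ne\xi$. Hence
$d(\eta)<t(2-t)\,d(\xi)\le d(\xi)$, and $\xi$ is the unique optimal design.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:eff}]
By \eqref{eq:compare}, $\tau=T(\xi_s)=\max_\eta T(\eta)\ge T(\xi)=2$. The
inequalities \eqref{eq:up} and \eqref{eq:down} are valid for every design $\xi$.
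From \eqref{eq:down} we get
$d(\eta)\le t(\tau-t)\,d(\xi)\le\tau^2d(\xi)/4$ for all $\eta$, which is the
lower bound. Taking $t=(\tau-2)/(2\tau-2)$ in \eqref{eq:up} produces a design
$\eta$ with $d(\eta)\ge\tau^2d(\xi)/(4\tau-4)$, which is the upper bound.
\end{proof}

\begin{thebibliography}{99}

\bibitem[Acz\'el(1956)]{aczel1956}
J.~Acz\'el.
Some general methods in the theory of functional equations in one variable. New
applications of functional equations (in Russian).
\emph{Uspekhi Matematicheskikh Nauk}, 11(3):3--68, 1956.

\bibitem[Atwood(1969)]{atwood1969}
C.~L. Atwood.
Optimal and efficient designs of experiments.
\emph{Annals of Mathematical Statistics}, 40:1570--1602, 1969.

\bibitem[Fedorov(1989)]{fedorov1989}
V.~V. Fedorov.
Optimal design with bounded density: optimization algorithms of the exchange
type.
\emph{Journal of Statistical Planning and Inference}, 22:1--13, 1989.

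\bibitem[Neyman and Pearson(1933)]{neyman1933}
J.~Neyman and E.~S. Pearson.
On the problem of the most efficient tests of statistical hypotheses.
\emph{Philosophical Transactions of the Royal Society of London, Series A},
231:289--337, 1933.

\bibitem[Pronzato(2006)]{pronzato2006}
L.~Pronzato.
On the sequential construction of optimum bounded designs.
\emph{Journal of Statistical Planning and Inference}, 136:2783--2804, 2006.

\bibitem[Pronzato and Wang(2021)]{pronzato2021}
L.~Pronzato and H.~Wang.
Sequential online subsampling for thinning experimental designs.
\emph{Journal of Statistical Planning and Inference}, 212:169--193, 2021.
arXiv:2004.00792.

\bibitem[Reuter and Schwabe(2023)]{reuter2023}
T.~Reuter and R.~Schwabe.
Optimal subsampling design for polynomial regression in one covariate.
\emph{Statistical Papers}, 64:1095--1117, 2023. arXiv:2301.03295.

\bibitem[Reuter and Schwabe(2024)]{reuter2024}
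T.~Reuter and R.~Schwabe.
Poisson regression in one covariate on massive data.
arXiv:2403.18432, 2024.

\bibitem[Sahm and Schwabe(2001)]{sahm2001}
M.~Sahm and R.~Schwabe.
A note on optimal bounded designs.
In \emph{Optimum Design 2000}, pages 131--140. Kluwer, Dordrecht, 2001.

\bibitem[Wang et~al.(2019)]{wang2019}
H.~Wang, M.~Yang, and J.~Stufken.
Information-based optimal subdata selection for big data linear regression.
\emph{Journal of the American Statistical Association}, 114:393--405, 2019.

\bibitem[Wynn(1970)]{wynn1970}
H.~P. Wynn.
The sequential generation of $D$-optimum experimental designs.
\emph{Annals of Mathematical Statistics}, 41:1655--1664, 1970.

\bibitem[Wynn(1977)]{wynn1977}
H.~P. Wynn.
Optimum designs for finite populations sampling.
In \emph{Statistical Decision Theory and Related Topics II}, pages 471--478.
Academic Press, New York, 1977.

\bibitem[Yang et~al.(2026)]{yang2026}
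M.~Yang, W.~Zheng, J.~Stufken, M.-C. Chang, T.~Tian, and X.~Wang.
Nearly optimal subdata selection.
arXiv:2604.23930, 2026.

\end{thebibliography}

\end{document}
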